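# How long a sequence can be classified as well as by an oracle?

Claude

*Autonomous unpublished manuscript*

### Competitive classification at every test length, and the sufficiency of count classes

**Abstract.** A classifier receives a training sequence from each of two unknown distributions and must decide which one produced a test sequence. Competitive classification compares it, on every pair of distributions, with an oracle that knows the pair but must ignore the names of the symbols. Earlier results treat a single test symbol, or a test sequence as long as the training sequences, where the known sample bounds are $\tilde\Omega(n^{7/6})$ and $\tilde O(n^{3/2})$. We determine the cost at every test length. Let the oracle have training length $n$ and test length $m\le n$. A learner with training length $N\ge(1+\eta)n$ and test length $M\ge m$ comes within $\eta$ of the oracle's error, on every alphabet, if $N\min(N,M)\ge C_\eta m^2n^{1/3}$. This condition is necessary up to the constant. Hence an arbitrarily small fraction of extra training data suffices to match the oracle on the same test sequence when $m\ll n^{2/3}$. For longer test sequences the training length must grow to order $mn^{1/3}$. The proof shows that naive Bayes, run on classes of symbols with similar training counts, is nearly as accurate as any symmetric classifier.

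## 1 Introduction

In authorship attribution or spam filtering, a short document is compared with two long corpora. The vocabulary may be larger than either corpus, so the word distributions cannot be learned. Guarantees that depend on the alphabet size then say little about the instance at hand.

Acharya et al. (2012) proposed a benchmark that does not involve the alphabet size. A classifier is *symmetric* if renaming the symbols does not change its answer. The *oracle* is the best symmetric classifier designed with knowledge of both distributions. It knows which pairs of probabilities occur, but needs data to learn which symbol has which pair.

When all three sequences have length $n$, Acharya et al. (2012) show that $\tilde O(n^{3/2})$ samples suffice to match the oracle and that $\tilde\Omega(n^{7/6})$ can be necessary. With one test symbol, the oracle is matched asymptotically without extra data (Acharya et al., 2013). Most applications lie between these extremes, and in most of them the test sequence cannot be lengthened. We study three questions.

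- (a) How long can the test sequence be before a learner with essentially the oracle's data falls behind?
- (b) Beyond that length, how much training data is needed, and how much of it can a longer test sequence replace?
- (c) Must a competitive classifier exploit interactions between test symbols, such as repetitions, or can it add up one score per symbol?

**The threshold is $n^{2/3}$.** Theorems 1 and 2 answer (a) and (b) with the single condition $N\min(N,M)\gtrsim m^2n^{1/3}$. The table lists its consequences for a small fixed excess error $\eta$.

| Oracle's test length | Training length needed on the same test sequence | Factor needed if all three sequences are lengthened |
|---|---|---|
| $m\ll n^{2/3}$ | at most $(1+\eta)n$ | at most $1+\eta$ |
| $n^{2/3}\le m\le n$ | $\Theta(mn^{1/3})$ | $\Theta(m^{1/2}n^{-1/3})$ |
| $m=n$ | $\Theta(n^{4/3})$ | $\Theta(n^{1/6})$ |

For (c), one score per symbol is enough. A symmetric classifier sees an additional test symbol only through the counts of that symbol in the rest of the data. Spare training data can stand in for the other test symbols. What the oracle gains from interactions is therefore bounded by what one more block of training counts reveals about the class of a single symbol (Proposition 1).

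**Old and new ingredients.** Grouping symbols by their counts goes back to Good (1953), and estimating the masses of the groups on held-out data is standard in language modelling (Church and Gale, 1991). We also use the decomposition of Hoeffding (1948) and an information-increment argument of the kind used for regularity lemmas (Tao, 2006). The lower bound combines the spaced probabilities of Acharya et al. (2012) with random sign perturbations (Paninski, 2008; Gerber and Polyanskiy, 2024). To our knowledge, the sufficiency inequality, the rounding scheme and the characterisation for general $m$ are new.

**Contributions.** (1) Matching upper and lower bounds for all test lengths $m\le n$, with no inflation of the test sequence required (Section 4). (2) An inequality comparing every symmetric classifier with naive Bayes on count classes (Section 5). (3) A randomised rounding of the counts that leaves $O(n^{1/3})$ classes, apart from individually informative symbols, and the resulting classifier (Sections 6 and 7).

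**Scope and organisation.** We consider two equally likely classes and independent samples. Section 2 discusses earlier work, Section 3 fixes notation and Section 8 lists limitations. All proofs are in Appendix A.

## 2 Related work

**Competitive testing and classification.** Acharya et al. (2011) introduced competitive closeness testing, and Acharya et al. (2012) proved the equal-length bounds above. For $m=1$, Acharya et al. (2013) bound the excess error between $\tilde\Omega(n^{-1/3})$ and $\tilde O(n^{-1/5})$. Blanc et al. (2025) obtain a polylogarithmic competitive ratio for uniformity testing. None of these results locates the test length at which extra data becomes necessary.

**Worst-case classification.** For distributions on $k$ symbols with masses $O(1/k)$ and at distance $\varepsilon$, classification is possible precisely when, up to constants, $M\ge\varepsilon^{-2}$ and $N\min(N,M)\ge k\varepsilon^{-4}$ (Gerber and Polyanskiy, 2024). Gerber et al. (2023) study tests based on learned classifiers in this setting. Our condition has the same form, with $k=n^{1/3}$ and $\varepsilon^2=1/m$, although we assume nothing about the alphabet or the distance.

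**Count classes and permutation oracles.** Good (1953) and Robbins (1956) predict one new observation from the counts of the old ones, and Orlitsky and Suresh (2015) show that such rules are competitive for distribution estimation. For a single test row, Hernández (2026) describes the Bayes rule for labelled symbols by stratifying on training counts and weighting each symbol by its chance of receiving that row. Proposition 1 uses such a stratification for one symbol of a long test sequence at a time. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) compare permutation-invariant and coordinatewise rules under conditions on the family of distributions. Proposition 1 needs no such condition, but uses spare training data.

## 3 Setup

**Classifiers and regret.** Let $p,q$ be distributions on a finite alphabet $\mathcal A$. The training sequences are $X\sim p^N$ and $Y\sim q^N$. The test sequence $Z$ is drawn from $p^M$ or $q^M$ with equal probability. A classifier $\psi(X,Y,Z)\in[0,1]$ gives the probability of answering $p$, and $\mathrm{err}_{N,M}(\psi;p,q)$ is its probability of error. It is symmetric if applying a permutation of $\mathcal A$ to all three sequences leaves it unchanged. Define

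$$\mathrm{err}^*_{n,m}(p,q)=\inf_{\phi\text{ symmetric}}\mathrm{err}_{n,m}(\phi;p,q),$$

$$\mathrm{Reg}(N,M\mid n,m)=\sup_{\mathcal A}\ \inf_\psi\ \sup_{p,q}\big[\mathrm{err}_{N,M}(\psi;p,q)-\mathrm{err}^*_{n,m}(p,q)\big].$$

**Partitions.** Put $r=(p+q)/2$ and $\Delta=(p-q)/2$, and discard symbols with $r_i=0$. For a partition $\mathcal P$ of the alphabet, $p_{\mathcal P}$ is the distribution that $p$ induces on its cells. Define

$$I(\mathcal P)=\tfrac12\mathrm{KL}(p_{\mathcal P}\|r_{\mathcal P})+\tfrac12\mathrm{KL}(q_{\mathcal P}\|r_{\mathcal P}),\qquad S(\mathcal P)=\sum_{b\in\mathcal P}\frac{\Delta(b)^2}{r(b)}.$$

The first is the mutual information between the class and the cell of one symbol. Since $\mathrm{KL}\le\chi^2$ and $|\Delta|\le r$, we have $I\le S\le1$.

**Naive Bayes on cells.** The rule that multiplies the true ratios $p(b)/q(b)$ over the cells of $m$ test symbols has error

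$$e_m(\mathcal P)=\tfrac12\big(1-\mathrm{TV}(p_{\mathcal P}^m,q_{\mathcal P}^m)\big)\ \ge\ \tfrac12-\sqrt{mI(\mathcal P)/2},\tag{1}$$

by Pinsker's inequality. Refining $\mathcal P$ cannot increase $e_m$ or decrease $I$.

We write $\mathrm H^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$. It is subadditive over products, and $\mathrm{TV}^2\le\mathrm H^2\le\mathrm{KL}$.

## 4 The price of not knowing the distributions

**Theorem 1 (Upper bound).** *For every $\eta>0$ there is $C_\eta$ with the following property. If $1\le m\le n$, $M\ge m$, $N\ge(1+\eta)n$ and*

$$N\min(N,M)\ge C_\eta\,m^2n^{1/3},$$

*then $\mathrm{Reg}(N,M\mid n,m)\le\eta$. The classifier is symmetric and does not need to know the alphabet.*

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that, if $1\le m\le n\le N$, $M\ge1$ and*

$$N\min(N,M)\le c\,m^2n^{1/3},$$

*then $\mathrm{Reg}(N,M\mid n,m)\ge1/5$.*

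Taking $M=m$, and then $(N,M)$ proportional to $(n,m)$, gives the table in the introduction.

**Corollary 1 (The same test sequence).** *Fix $\eta<1/5$. The least $N\ge n$ with $\mathrm{Reg}(N,m\mid n,m)\le\eta$ is $\Theta_\eta(n+mn^{1/3})$. If $m=o(n^{2/3})$, the regret tends to zero for some $N=(1+o(1))n$. If $m/n^{2/3}\to\infty$, no constant multiple of $n$ suffices.*

**Corollary 2 (A common factor).** *Fix $\eta<1/5$. The least factor, at least one, by which all three sequences must be lengthened to reach regret $\eta$ is $\Theta_\eta(1+m^{1/2}n^{-1/3})$.*

## 5 Count classes are sufficient

We need partitions from which a Poisson sample can be regenerated without distinguishing the symbols inside a cell.

**Definition 1 (Generating labelling).** A *labelling* gives each symbol an independent random label $G_i$, possibly the special label $*$. Symbols with the same label other than $*$ form a cell, and each starred symbol forms its own cell. The labelling *generates at rate $\nu$* if it can be coupled with counts $(A_i,B_i)$, called its *pool*, such that:

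1. the triples $(G_i,A_i,B_i)$ are independent across symbols;
2. $A_i\sim\mathrm{Poi}(\nu p_i)$ and $B_i\sim\mathrm{Poi}(\nu q_i)$ are independent;
3. for $g\ne*$, the law of $(A_i,B_i)$ given $G_i=g$ does not depend on $i$.

The simplest example labels each symbol by its exact counts in a Poisson training sample.

The first lemma bounds the effect of one test symbol after the others have been averaged over a sample twice as long.

**Lemma 1 (One more symbol).** *Let $\phi:\mathcal A^m\to[0,1]$ be invariant under reordering its arguments, and let $W_1,\dots,W_{2m}$ be i.i.d. from a distribution $u$. Let $f(i)$ be the average, over subsets $J\subset[2m]$ of size $m-1$, of*

$$\phi(W_J,i)-\sum_{i'}u_{i'}\phi(W_J,i').$$

*Then $\mathbb E\sum_iu_if(i)^2\le1/(4m)$.*

**Proposition 1 (Sufficiency).** *Take independent copies of a labelling that generates at rate $\nu\ge4m$. Let $\mathcal P_k$ be the common refinement of the first $k$ partitions. For every $p,q$ and $k\ge1$,*

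$$\mathbb E\,e_m(\mathcal P_k)\le\mathrm{err}^*_{n,m}(p,q)+3\sqrt{m\,\mathbb E\big[I(\mathcal P_{k+1})-I(\mathcal P_k)\big]}+2\,\mathbb P\big(\mathrm{Poi}(k\nu)<n\big).$$

The increments telescope. Either some increment is much smaller than $1/m$, so that naive Bayes matches the oracle, or the expected information is much larger than $1/m$. We will show that classification is easy in the second case.

## 6 Reducing the number of count classes

Exact counts give too many cells for their masses to be estimated. We round the counts at random to a lattice whose spacing is somewhat smaller than their standard deviation, in a way that preserves Definition 1 exactly.

Throughout this section, $\beta\in(0,1)$ and an integer $\ell\ge1$ are fixed, $n$ is sufficiently large, and

$$1\le\nu\le6n,\qquad \nu\le\beta^2L,\qquad L\le n^2.\tag{2}$$

Constants $c,C$ may depend on $\beta$ and $\ell$ unless they are called absolute.

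### 6.1 The labelling

Put $\rho=\nu/(\beta L)\le\beta$, $t_0=\log^2n$ and $\lambda_j=2^{-j}n^{2/3}$. For $j\ge0$ put

$$h_j=(j+2)^2,\qquad w_j=\big\lceil\sqrt{\lambda_j}/h_j\big\rceil,\qquad d_j=h_j+\sqrt{h_j\lambda_j}.$$

To *round* a count $y$ at scale $j$, let $R\sim\mathrm{Bin}(y,\rho)$ and $A\mid R\sim\mathrm{Bin}(R,\beta)$, and set

$$\kappa=\max\Big\{1,\ \max_{0\le t\le\min(y,\,\rho y+d_j)}w_j\,\mathbb P(R\equiv0\bmod w_j\mid A=t)\Big\}.$$

Return each multiple $a$ of $w_j$ with $|a-\rho y|\le d_j$ with probability $w_j\mathbb P(R=a)/\kappa$. Return $*$ with the remaining probability.

A *block* of training data gives independent counts $U_i\sim\mathrm{Poi}(Lp_i)$ and $V_i\sim\mathrm{Poi}(Lq_i)$. With $T_i=U_i+V_i$, label symbol $i$ as follows.

1. If $T_i\le t_0$, use the *exact* label $(U_i,V_i)$.
2. Otherwise let $j$ satisfy $\lambda_j/2<\rho T_i\le\lambda_j$. If $j<0$ or $(U_i-V_i)^2>h_jT_i$, use $*$.
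3. Otherwise round $U_i$ and $V_i$ independently at scale $j$, obtaining $a$ and $a'$. Use $*$ if either is $*$, and the *rounded* label $(j,a,a')$ if not.

**Lemma 2 (Rounding).** *The rounding probabilities sum to at most one, and this labelling generates at rate $\nu$. Given counts that reach step 3 at scale $j$, the label is $*$ with probability at most $Ce^{-ch_j}$.*

### 6.2 Size and information

Let $\mathcal P$ be the common refinement of the partitions from $\ell$ independent blocks. A further block cannot estimate the masses of very light cells, so the usable part of $S(\mathcal P)$ is

$$Q=\sum_{b\in\mathcal P}\frac{\Delta(b)^2}{r(b)+1/L}\le S(\mathcal P).$$

**Proposition 2 (Few cells).** *There is a random variable $D\ge0$ with $\mathbb ED\le Cn^{1/3}$ such that $|\mathcal P|\le D+2LQ/\ell$.*

Proposition 1 involves expected information, which could in principle come from rare partitions. The next result excludes this.

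**Proposition 3 (From expectation to high probability).** *Let $\bar S=\mathbb ES(\mathcal P)$. For every $\eta>0$ there is $\theta\in(0,1)$, depending only on $\eta$, such that for all sufficiently large $n$,*

$$L\bar S\ge n^{1/7}\quad\Longrightarrow\quad\mathbb P(Q\ge\theta\bar S)\ge1-\eta.$$

The required size of $n$ depends on $\eta,\beta,\ell$ but not on $p,q$. Since $\theta$ does not depend on $\ell$, we may choose $\ell$ after $\theta$.

## 7 The classifier

Given $\mathcal P$, we fit two rules on fresh training data.

**Plug-in rule.** Estimate $p_{\mathcal P}$ and $q_{\mathcal P}$ by the frequencies in $\lceil L\rceil$ samples from each class. Apply the estimated likelihood-ratio test to the first $m$ test symbols.

**Score rule.** From a fresh block with cell counts $U_b,V_b$, form the smoothed target encoding (Micci-Barreca, 2001)

$$g(b)=\frac{U_b-V_b}{U_b+V_b+1}.$$

Compute the mean score of $M'$ further samples from each class. Answer $p$ if the mean score of $M'$ test symbols exceeds the midpoint of these two means.

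**Lemma 3 (Learning on a partition).** *Given $\mathcal P$, the plug-in rule has error at most*

$$e_m(\mathcal P)+2\sqrt{m|\mathcal P|/L}.$$

*For an absolute constant $C$, the score rule has error at most*

$$C\Big(\frac1{LQ}+\frac1{M'Q}+\frac{|\mathcal P|}{LM'Q^2}\Big).$$

The classifier of Theorem 1 builds $\mathcal P$ from most of the training data and fits both rules. It then uses held-out sequences to choose among these two rules and a fair coin. Appendix A.4 gives the parameters.

## 8 Discussion

**Where the exponent comes from.** Among $k$ symbols of comparable probability, distinct masses can be spaced about $k^{-2}$ apart. A sample of length $n$ measures each to accuracy $(kn)^{-1/2}$. The oracle can therefore recognise about $n^{1/3}$ symbols from their counts and look up which class each favours. The learner has to estimate these preferences. Theorem 1 shows that no other use of the oracle's knowledge costs more to imitate.

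**Limitations.**

- *Constants.* We have not optimised $C_\eta$, and the proof gives a value exponential in a power of $1/\eta$.
- *Exactly the same training data.* Theorem 1 uses $\eta n$ spare samples. It does not give the rate of the regret at $N=n$, so it does not subsume the known rate bounds for $m=1$.
- *The model.* We do not treat more than two classes, dependent sequences or learners with $N<n$.

## A Proofs

### A.1 Section 5

**Proof of Lemma 1.** Write the Hoeffding decomposition under $u^m$ as $\phi(z)=\sum_{J\subset[m]}\phi_{|J|}(z_J)$. Each kernel of positive order has mean zero in each argument. With $\sigma_k^2=\mathbb E\phi_k^2$, orthogonality gives

$$\sum_{k\ge1}\binom mk\sigma_k^2=\mathrm{Var}\,\phi\le\tfrac14.$$

Centring in the last argument keeps exactly the terms containing it. Averaging over subsets therefore gives

$$f(i)=\sum_{k=0}^{m-1}\frac{\binom{m-1}k}{\binom{2m}k}\sum_{J\subset[2m],\,|J|=k}\phi_{k+1}(W_J,i).$$

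These terms are orthogonal when $i\sim u$. Since $\binom{m-1}k/\binom{2m}k\le2^{-k}$ and $(k+1)2^{-k}\le1$,

$$\mathbb E\sum_iu_if(i)^2=\sum_k\frac{\binom{m-1}k^2}{\binom{2m}k}\sigma_{k+1}^2\le\frac1m\sum_k(k+1)2^{-k}\binom m{k+1}\sigma_{k+1}^2\le\frac1{4m}.\qquad\square$$

**Proof of Proposition 1.** Fix a symmetric classifier $\phi$. Averaging over orderings, we may assume that it ignores the order of the test sequence. Let $\mathcal F_k$ be generated by the labels of the first $k$ copies.

*Step 1: regenerate the training data.* Form $X$ by drawing $n$ occurrences without replacement from the union of the first $k$ $A$-pools. Form $Y$ from the $B$-pools in the same way. If either union has fewer than $n$ occurrences, replace $\phi$ by $1/2$. Given that both are large enough, $(X,Y)\sim p^n\otimes q^n$. So this changes the error by at most $2\mathbb P(\mathrm{Poi}(k\nu)<n)$.

For $i\in b\in\mathcal P_k$, define the $\mathcal F_k$-measurable distributions

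$$p'_i=r_i\frac{p(b)}{r(b)},\qquad q'_i=r_i\frac{q(b)}{r(b)}.$$

Their likelihood ratio is constant on cells. If $Z$ is drawn from $(p')^m$ or $(q')^m$, independently of $(X,Y)$ given $\mathcal F_k$, then $\phi$ has error at least $\mathbb Ee_m(\mathcal P_k)$. It remains to bound the effect of replacing $p',q'$ by $p,q$.

*Step 2: differentiate.* For $0\le s\le1$, let $u=(1-s)p'+sp$ and $F(s)=\mathbb E\phi(X,Y,Z)$ with $Z\sim u^m$. Then, for $0<s<1$,

$$F'(s)=m\,\mathbb E\sum_i(p_i-p'_i)\,\phi(X,Y,Z_1,\dots,Z_{m-1},i).$$

On a cell $b\in\mathcal P_k$ we have $u_i=(s+\alpha_b)p_i+\alpha_bq_i$, where $\alpha_b=(1-s)p(b)/(2r(b))\le1-s$. In pool $k+1$, keep each $A$-occurrence of a symbol in $b$ with probability $s+\alpha_b$ and each $B$-occurrence with probability $\alpha_b$. Given the first $k$ copies and their pools, the kept counts are independent $\mathrm{Poi}(\nu u_i)$ variables.

With probability $\pi=\mathbb P(\mathrm{Poi}(\nu)\ge2m)\ge1/2$, at least $2m$ occurrences are kept. In that case draw $W_1,\dots,W_{2m}$ from them without replacement. These are i.i.d. from $u$, and we define $f$ as in Lemma 1 for $\phi(X,Y,\cdot)$. Otherwise put $f=0$. Since $\sum_i(p_i-p'_i)=0$,

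$$\pi F'(s)=m\,\mathbb E\sum_i(p_i-p'_i)f(i),\qquad\mathbb E\sum_iu_if(i)^2\le\frac\pi{4m}.\tag{3}$$

*Step 3: use symmetry.* Let $\bar f(i)=\mathbb E[f(i)\mid\mathcal F_{k+1}]$. By the tower property and Jensen's inequality, (3) also holds for $\bar f$.

Suppose that $i$ and $i'$ share a cell of $\mathcal P_{k+1}$. Given $\mathcal F_{k+1}$, swapping them preserves the joint law of all $k+1$ pools, by Definition 1. It also preserves the keeping probabilities, and hence the law of $(X,Y,W)$. The classifier is symmetric, and the centring term in $f(i)$ does not depend on $i$. Thus $\bar f(i)=\bar f(i')$.

We can therefore apply Cauchy–Schwarz over cells:

$$|F'(s)|^2\le\frac m{4\pi}\,\mathbb E\sum_{b\in\mathcal P_{k+1}}\frac{(p(b)-p'(b))^2}{u(b)},$$

where cells with $u(b)=0$ contribute zero. Put $K_p=\mathbb E\,\mathrm{KL}(p_{\mathcal P_{k+1}}\|p'_{\mathcal P_{k+1}})$. We have $u(b)\ge\min(s,1-s)(p(b)+p'(b))$ and $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$. Hence

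$$|F'(s)|^2\le\frac{mK_p}{\min(s,1-s)},\qquad |F(1)-F(0)|\le2\sqrt{2mK_p}.$$

The same holds for $q$. The chain rule for relative entropy gives $K_p+K_q=2\mathbb E[I(\mathcal P_{k+1})-I(\mathcal P_k)]$. The error therefore changes by at most

$$\sqrt{2mK_p}+\sqrt{2mK_q}\le3\sqrt{m\,\mathbb E[I(\mathcal P_{k+1})-I(\mathcal P_k)]}.$$

Take the infimum over $\phi$. $\square$

### A.2 Section 6

By (2), $\rho\ge n^{-2}$, so every scale that occurs is at most $C\log n$.

**Proof of Lemma 2.** Drop the subscript $j$, and let $\pi_a$ be the probability of returning $a$. For every $t$,

$$\sum_a\pi_a\,\mathbb P(\mathrm{Bin}(a,\beta)=t)\le\mathbf 1\{t\le\rho y+d\}\,\frac w\kappa\,\mathbb P(A=t,\ R\equiv0\bmod w)\le\mathbb P(A=t).$$

Summing over $t$ gives $\sum_a\pi_a\le1$. On output $a$, draw a count from $\mathrm{Bin}(a,\beta)$. On output $*$, draw it from the normalised difference between the two ends of the display. The count then has law $\mathrm{Bin}(y,\rho\beta)=\mathrm{Bin}(y,\nu/L)$.

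For symbols labelled in steps 1 and 2, thin $U_i$ and $V_i$ directly at rate $\nu/L$. In all cases the pool is a pair of independent thinnings of $U_i$ and $V_i$. Its law given an unstarred label depends only on that label. This verifies Definition 1.

If $w=1$, then $\kappa=1$. Rounding fails with probability $\mathbb P(|R-\rho y|>d)\le2e^{-ch}$, by Bernstein's inequality and $\rho y\le\lambda$.

If $w\ge2$, then $\lambda>h^2$ and $w\le2\sqrt\lambda/h\le d/4$. The inequality $\lambda_j>h_j^2$ forces $\lambda_j\to\infty$ with $n$, uniformly in $j$. Step 2 then gives $|U_i-V_i|=o(T_i)$. So for large $n$ we have $\rho y\ge\lambda/5$ and $d=o(\lambda)$, and hence $\rho y+d\le(1+\beta)y/2$.

Given $A=t$, the variable $R-t$ is binomial with $y-t$ trials and success probability $\rho(1-\beta)/(1-\rho\beta)$. For $t\le\rho y+d$ its variance is at least $c\lambda$, as is the variance of $R$.

The characteristic function of a binomial variable $B$ with variance $v$ has modulus at most $\exp(-2v\sin^2(x/2))$ at $x$. Fourier inversion modulo $w$ gives, for every residue $a$ and $v\ge c\lambda$,

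$$\big|w\,\mathbb P(B\equiv a\bmod w)-1\big|\le2\sum_{z\ge1}e^{-8vz^2/w^2}\le Ce^{-ch}.$$

Thus $\kappa\le1+Ce^{-ch}$ and $w\mathbb P(R\equiv0\bmod w)\ge1-Ce^{-ch}$. By unimodality, the sum of $w\mathbb P(R=a)$ over multiples of $w$ outside the window is at most $\mathbb P(|R-\rho y|>d-w)\le2e^{-ch}$. Together these give $\sum_a\pi_a\ge1-Ce^{-ch}$. $\square$

**Typical symbols.** The next two proofs share some terminology. Call $i$ *light* if $Lr_i\le t_0/4$ and *heavy* otherwise. A light symbol is *typical* if $T_i\le t_0$ in every block. A heavy symbol is typical if $Lr_i\le T_i\le4Lr_i$ in every block.

Poisson tail bounds show that $i$ is atypical with probability at most $CLr_ie^{-ct_0}$. For light symbols this uses $\mathbb P(T_i\ge t)\le2Lr_i\mathbb P(T_i\ge t-1)$. So the expected number of atypical symbols is at most $n^{-3}$.

Call a tuple of $\ell$ unstarred labels *low* if one of them is exact. A typical symbol with a low tuple has $r_i\le t_0/L$, and all its counts are at most $4t_0$. Typical symbols can therefore have only $(Ct_0^2)^\ell$ different low tuples.

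**Proof of Proposition 2.** Call $i$ *strong* if $L\Delta_i^2/r_i>\ell$. Then $Lr_i>1$, so a starred strong symbol contributes at least $\ell/(2L)$ to $Q$. There are at most $2LQ/\ell$ such symbols. Let $D$ count all other cells.

Atypical symbols and low tuples contribute $o(n^{1/3})$ to $\mathbb ED$. For a heavy symbol, put $x_i=2\rho Lr_i$ and define $j_i$ by $\lambda_{j_i}/2<x_i\le\lambda_{j_i}$. Since $\sum_ix_i\le Cn$, at most $Cn^{1/3}$ symbols have $j_i\le0$.

If $i$ is typical and $j_i\ge1$, its scale in every block is nonnegative and within one of $j_i$. Call it *stray* if, in some block, one of the following occurs:

- $|\rho T_i-x_i|>d_{j_i}$;
- rounding returns $*$;
- $i$ is not strong and is starred in step 2.

Each event has probability at most $Ce^{-ch_{j_i}}$. For the first this is Bernstein's inequality, and for the second it is Lemma 2. For the third, given $T_i\le4Lr_i$, the difference $U_i-V_i$ is a sum of $T_i$ independent signs. Its mean has absolute value $T_i|\Delta_i|/r_i\le2\sqrt{\ell T_i}$, so Hoeffding's inequality applies.

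Since $e^{-ch_{j_i}}\le C2^{-j_i}\le Cx_in^{-2/3}$, the expected number of stray symbols is at most $Cn^{1/3}$.

It remains to count the fully rounded tuples of typical symbols that are not stray. Fix $j_i=j\ge1$. The quantities $h_j,d_j,w_j$ change by bounded factors between adjacent scales. Step 2 gives $\rho|U_i-V_i|\le Cd_j$ in every block, so all $2\ell$ rounded counts lie within $Cd_j$ of $x_i/2$.

Cover $[0,\lambda_j]$ by at most $1+\sqrt{\lambda_j}$ intervals of length $d_j$. Once the interval containing $x_i/2$ and the $\ell$ scales are fixed, each rounded count has at most $Cd_j/w_j\le Ch_j^{3/2}$ possible values. The number of tuples is therefore at most

$$C\sum_{1\le j\le C\log n}\big(1+2^{-j/2}n^{1/3}\big)h_j^{3\ell}\le Cn^{1/3}.\qquad\square$$

**Proof of Proposition 3.** Let $\zeta\in(0,1/2)$ be a constant, to be chosen in terms of $\eta$.

Suppose first that some symbol has $\Delta_i^2/r_i\ge\zeta\bar S$. Then $Lr_i\ge L\Delta_i^2/r_i\ge\zeta n^{1/7}$. With probability $1-o(1)$, the first block has $t_0<T_i\le4Lr_i$ and $|U_i-V_i|\ge L|\Delta_i|$. Since $h_j=O(\log^2n)$, the symbol is then starred, and $Q\ge\zeta\bar S/2$.

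From now on assume that $\Delta_i^2/r_i\le\zeta\bar S$ for all $i$.

*Step 1: bound the masses within each cell.* Star all atypical symbols. This changes the partition with probability at most $n^{-3}=o(\bar S)$, and symbols still choose their cells independently. Index the finitely many possible cells by label tuples or by starred symbols. Define

- $\mu_b=t_0/L$ for a low tuple;
- $\mu_b=\lambda_j/(\rho L)$ for a fully rounded tuple whose first scale is $j$;
- $\mu_b=r_i$ for the cell of a starred symbol $i$.

Every symbol that can enter $b$ has $r_i\le\mu_b$. Unless $b$ is low, it also has $r_i\ge\mu_b/8$. Write $J_b=\Delta(b)$, $\Lambda_b=r(b)$ and

$$Q'=\sum_b\frac{J_b^2}{\Lambda_b+\mu_b}.$$

If all symbols are typical, every occupied cell has $\mu_b\ge1/L$, and so $Q\ge Q'$.

For an occupied low cell, $J_b^2/\Lambda_b\le J_b^2/(\Lambda_b+\mu_b)+\mu_b$, because $|J_b|\le\Lambda_b$. For any other occupied cell, $J_b^2/\Lambda_b\le9J_b^2/(\Lambda_b+\mu_b)$. The sum of $\mu_b$ over low cells is at most $(Ct_0^2)^\ell t_0/L=o(\bar S)$. Hence $\mathbb EQ'\ge\bar S/10$.

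*Step 2: replace the random denominators.* Put $\omega_b=\mathbb E\Lambda_b+\mu_b$. We claim that

$$\mathbb E\frac{J_b^2}{\Lambda_b+\mu_b}\le\frac{7\,\mathbb EJ_b^2}{\omega_b},\qquad\mathbb E\big[J_b^2(\Lambda_b+\mu_b)\big]\le3\omega_b\,\mathbb EJ_b^2.\tag{4}$$

Drop the subscript $b$. Let $\pi_i$ be the probability that $i$ enters the cell, and let $J^i,\Lambda^i$ be the values of $J,\Lambda$ when $i$ is forced in. By independence, for every function $F$,

$$\mathbb E[\Lambda F(J,\Lambda)]=\sum_ir_i\pi_i\,\mathbb EF(J^i,\Lambda^i).$$

Also,

$$\sum_ir_i\pi_i\,\mathbb E(J^i-J)^2=\sum_ir_i\pi_i(1-\pi_i)\Delta_i^2\le\mu\,\mathbb EJ^2.$$

Taking $F=J^2$ gives $\mathbb E[\Lambda J^2]\le2\omega\mathbb EJ^2$, which implies the second claim. For the first, $\Lambda^i+\mu\le2(\Lambda+\mu)$ gives

$$\frac{J^2}{\Lambda+\mu}\le\frac{4(J^i)^2}{\Lambda^i+\mu}+\frac{2(J^i-J)^2}\mu.$$

Multiply by $r_i\pi_i$, sum and take expectations. The result is $\mathbb E\Lambda\cdot\mathbb E[J^2/(\Lambda+\mu)]\le6\mathbb EJ^2$. Adding $\mu\mathbb E[J^2/(\Lambda+\mu)]\le\mathbb EJ^2$ proves (4).

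*Step 3: a small-ball bound.* In this step constants are absolute. Let $\xi=(J_b/\sqrt{\omega_b})_b$ and $v=\mathbb E\|\xi\|^2$. By Step 1 and (4), $v\ge\bar S/70$. The vector $\xi$ is a sum of independent vectors, one per symbol, each with squared norm at most $\Delta_i^2/r_i\le70\zeta v$.

Let $\xi_i$ be these vectors after centring, and let $\sigma^2$ be the largest eigenvalue of the covariance of $\xi$. Expand

$$\|\xi\|^2=\|\mathbb E\xi\|^2+2\sum_i\langle\mathbb E\xi,\xi_i\rangle+\sum_i\|\xi_i\|^2+\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle.$$

The three random terms have variances at most $4\sigma^2v$, $C\zeta v^2$ and $2\sigma^2v$. If $\sigma^2\le\zeta^{1/3}v$, Chebyshev's inequality gives $\mathbb P(\|\xi\|^2\le v/2)\le C\zeta^{1/3}$. Otherwise, the Berry–Esseen theorem along a top eigenvector gives

$$\mathbb P(\|\xi\|^2\le\zeta v)\le C\sqrt{\zeta v}/\sigma\le C\zeta^{1/3}.$$

By (4) and Markov's inequality, $\sum_bJ_b^2(\Lambda_b+\mu_b)/\omega_b^2\le3v/\zeta$ with probability at least $1-\zeta$. So with probability at least $1-C\zeta^{1/3}$, Cauchy–Schwarz gives

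$$Q'\ge\frac{\|\xi\|^4}{\sum_bJ_b^2(\Lambda_b+\mu_b)/\omega_b^2}\ge\frac{\zeta^3v}3\ge\frac{\zeta^3\bar S}{210}.$$

Choose $\zeta$ with $C\zeta^{1/3}\le\eta/2$, and take $\theta=\zeta^3/210$. $\square$

### A.3 Section 7

**Proof of Lemma 3.** For the empirical distribution $\hat p$ on cells, $(\sqrt{\hat p(b)}-\sqrt{p(b)})^2\le(\hat p(b)-p(b))^2/p(b)$ whenever $p(b)>0$. Hence $\mathbb E\,\mathrm H^2(\hat p,p_{\mathcal P})\le|\mathcal P|/L$ and

$$\mathbb E\,\mathrm{TV}(\hat p^m,p_{\mathcal P}^m)\le\sqrt{m|\mathcal P|/L}.$$

The same holds for $q$. Replacing the true laws by the estimates changes the error of any test by at most half the sum of the two distances. The plug-in rule is optimal for the estimates, so the first claim follows.

For the score rule, let $T=U_b+V_b\sim\mathrm{Poi}(2x)$, where $x=Lr(b)$. Conditioning on $T$ gives

$$\mathbb Eg(b)=\frac{\Delta(b)}{r(b)}\,\mathbb E\frac T{T+1},\qquad\mathrm{Var}\,g(b)\le\mathbb E\frac1{T+1}\le\min\Big(1,\frac1{2x}\Big).$$

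Moreover,

$$\frac x{2(1+x)}\le\frac{\mathbb P(T\ge1)}2\le\mathbb E\frac T{T+1}\le\frac{2x}{1+x}.$$

Put $s=\sum_b\Delta(b)g(b)$ and $v=\sum_br(b)g(b)^2$. The cells are independent, so

$$\mathbb Es\ge Q/2,\qquad\mathrm{Var}\,s\le2Q/L,\qquad\mathbb Ev\le2Q+|\mathcal P|/(2L).$$

In particular $\mathbb P(s<Q/4)\le32/(LQ)$. Given $g$, the test mean minus the midpoint has expectation $s$ under $p$ and $-s$ under $q$, and variance at most $3v/M'$. When $s\ge Q/4$, Chebyshev's inequality bounds the error by $48v/(M'Q^2)$. Take expectations. $\square$

### A.4 Section 4: the upper bound

**Proof of Theorem 1.** After rescaling $\eta$, it suffices to prove regret $O(\eta)$, with an absolute constant, when $\eta\le1/20$ and $N\ge(1+10\eta)n$.

We may assume that $n\ge n_0(\eta)$. Indeed, replacing a smaller $n$ by $n_0$ only helps the oracle, and enlarging $C_\eta$ preserves the hypotheses. For large $n$, replacing $N$ by $\min(N,n^2)$ also preserves them, so assume $N\le n^2$. Taking $C_\eta\ge1$, we have $N\ge mn^{1/6}$.

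*Parameters.* Take $\theta$ from Proposition 3 and set

$$\Gamma=\frac1{\eta\theta},\qquad\ell=\lceil\Gamma/\eta^3\rceil,\qquad\beta=1-\eta,$$

$$L=\frac{(1-2\eta)N}{\ell+1},\qquad\nu=\frac{(1+3\eta)n}\ell+4m,\qquad M'=\min(M,\lfloor\eta^4N\rfloor).$$

For large $n$, we have $M'\ge m$ and

$$\frac\nu L\le\frac{(1+3\eta)(1+\eta)}{(1+10\eta)(1-2\eta)}+o(1)\le\beta^2.$$

So (2) holds. By increasing $C_\eta$, we can also make

$$\tau=\frac{m^2n^{1/3}}{LM'}$$

smaller than any prescribed positive function of $\eta$.

*Data and validation.* The $\ell+1$ Poisson blocks use at most $(1-\eta)N$ samples per class, except with probability $o(1)$. The remaining samples suffice for the plug-in estimates, the midpoint of the score rule, and $\lceil\eta^{-2}\rceil$ validation sequences of length $M'$ per class. Each of the three validation errors has standard deviation at most $\eta$. Selecting the smallest therefore costs $O(\eta)$ in expected error. It remains to show that one candidate has regret $O(\eta)$.

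*Comparison with the oracle.* There are at least $\eta\ell/2$ integers $k$ with $(1-\eta)\ell\le k<\ell$, and each has $k\nu\ge(1+\eta)n$. Their information increments sum to at most $\mathbb EI(\mathcal P)\le\bar S$. Apply Proposition 1 at the smallest increment and use $e_m(\mathcal P)\le e_m(\mathcal P_k)$:

$$\mathbb Ee_m(\mathcal P)\le\mathrm{err}^*_{n,m}(p,q)+3\sqrt{\frac{2m\bar S}{\eta\ell}}+o(1).\tag{5}$$

*Case 1: $m\bar S\le\eta^2$.* By (1) and (5), the oracle has error at least $1/2-O(\eta)$. The coin suffices.

*Case 2: $m\bar S>\eta^2$ and $M'\bar S\ge\Gamma$.* For large $n$, we have $L\bar S\ge\eta^2L/m\ge n^{1/7}$. By Proposition 3, $Q\ge\theta\bar S$ with probability at least $1-\eta$. Proposition 2 and Lemma 3 bound the error of the score rule by

$$\eta+O\Big(\frac1{L\theta\bar S}+\frac1{M'\theta\bar S}+\frac{\mathbb ED}{LM'\theta^2\bar S^2}\Big).$$

The first term in parentheses is $o(1)$ and the second is at most $\eta$. The third is at most $C\tau/(\theta^2\eta^4)$, which is at most $\eta$ for small enough $\tau$.

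*Case 3: $m\bar S>\eta^2$ and $M'\bar S<\Gamma$.* Then $m\bar S<\Gamma$, so (5) gives $\mathbb Ee_m(\mathcal P)\le\mathrm{err}^*_{n,m}(p,q)+O(\eta)$. Also $M'/m<\Gamma/\eta^2$. By Proposition 2,

$$\frac{m\,\mathbb E|\mathcal P|}L\le\frac{Cmn^{1/3}}L+\frac{2m\bar S}\ell\le\frac{C\tau\Gamma}{\eta^2}+2\eta^3\le\eta^2$$

for small enough $\tau$. By Lemma 3, the plug-in rule has regret $O(\eta)$. $\square$

### A.5 Section 4: the lower bound

**Proof of Theorem 2.** Let $k=\lfloor c_0n^{1/3}\rfloor$ for a small absolute constant $c_0$. For small enough $c$, the hypothesis forces $n$ to be large, so $k\ge1$.

*The instances.* Take $k$ groups of three symbols. Under a distribution $u$, the symbols of group $j$ have masses $2a_j,a_j,a_j$, where

$$a_j=\frac{2k+j}{10k^2+2k}.$$

The $2k$ values $a_j,2a_j$ are distinct, at most $1/k$, and at least $1/(12k^2)$ apart. The group masses satisfy $\sum_j(4a_j)^2\le2/k$.

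For $\sigma\in\{\pm1\}^k$, let $s_\sigma$ equal $\sigma_j$ on the first symbol of group $j$ and $-\sigma_j$ on the other two. With $\gamma=\min(1,50/\sqrt m)$, define the distributions $u^\pm=u(1\pm\gamma s_\sigma)$. We use the pairs $(u^+,u^-)$ and, when $\gamma<1$, also $(u,u^-)$ and $(u^-,u)$.

*The oracle has error at most $1/40$.* For each pair, the first halves of the training sequences supply $\lfloor n/2\rfloor$ samples from $u$. For $(u^+,u^-)$, choose between the two sequences by a fair coin at each position.

The oracle rounds each empirical frequency to the nearest of the $2k$ masses and assigns the symbol the sign $\hat s$ belonging to that mass. This rule is symmetric. By Chebyshev's inequality, each sign is wrong with probability at most $576k^3/\lfloor n/2\rfloor$, which is at most $1/400$ for small $c_0$. The total $u$-mass $e$ of wrong signs thus has $\mathbb Ee\le1/400$.

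If $\gamma=1$, classifying by $\hat s(Z_1)$ has error $\mathbb Ee$. If $\gamma<1$ and $e\le1/4$, the means of $\hat s$ under the two classes differ by at least $\gamma/2$, in a known direction. Compare the test mean with the midpoint of the means on the unused training halves. Their difference has variance at most $2/m$. The error is therefore at most

$$\mathbb P(e>1/4)+\frac{32}{m\gamma^2}\le\frac1{100}+\frac{32}{2500}<\frac1{40}.$$

*The learner when $M\le N$.* Use $(u^+,u^-)$ with $\sigma$ uniform, and let $H\in\{\pm1\}$ be the class of the test sequence. The group indices of the observations are independent of $(\sigma,H)$. Condition on them, and suppose that group $j$ has $N_j$ training and $M_j$ test observations.

Record each observation as $+1$ for the first symbol of its group and $-1$ otherwise, and negate the signs from $Y$. These signs are sufficient. In group $j$, the training signs $x$ have mean $\gamma\sigma_j$ and the test signs $z$ have mean $\gamma H\sigma_j$.

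Put $f(x)=\mathbb E[\sigma_j\mid x]$ and $g(z)=\mathbb E[H\sigma_j\mid z]$. Given $H$, the groups are independent, and $(x,z)$ has law

$$P(x)P(z)\big(1+Hf(x)g(z)\big).$$

A sign with mean $\pm\gamma$ has relative entropy at most $\gamma^2$ from a fair sign. The mutual information between $\sigma_j$ and $x$ is thus at most $N_j\gamma^2$, and Pinsker's inequality gives $\mathbb Ef^2\le2N_j\gamma^2$. Likewise $\mathbb Eg^2\le2M_j\gamma^2$. The squared Hellinger distance between the two classes in this group is

$$2\,\mathbb E\big[1-\sqrt{1-f^2g^2}\big]\le2\,\mathbb Ef^2\,\mathbb Eg^2\le8\gamma^4N_jM_j,$$

with expectations under $P(x)P(z)$. Summing over groups and averaging over the indices gives $\mathrm H^2\le32\gamma^4NM/k$. For small $c$, this is at most $1/400$. Every classifier then has error at least $19/40$ for some $\sigma$.

*The learner when $M>N$.* Now $n^2\le N^2\le cm^2n^{1/3}$, so $\gamma<1$ for small $c$. Compare two situations. In the first, $(p,q)=(u,u^-)$ and the test comes from $p$. In the second, $(p,q)=(u^-,u)$ and the test comes from $q$. The test law is $u^M$ in both.

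For independent uniform $\sigma,\sigma'$,

$$1+\chi^2\big(\mathbb E_\sigma(u^-)^N\,\big\|\,u^N\big)=\mathbb E\Big(1+\gamma^2\sum_j4a_j\sigma_j\sigma'_j\Big)^N\le\exp(N^2\gamma^4/k).$$

For small $c$, both situations, averaged over $\sigma$, are within total variation $1/20$ of the law in which all samples come from $u$. They require opposite answers, so their two error probabilities sum to at least $9/10$. For some $\sigma$ and one of the two pairs, the error on one class is therefore at least $9/20$. The overall error on that pair is at least $9/40$.

In both cases the regret is at least $9/40-1/40=1/5$. $\square$
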